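# Sharp free boundary regularity at regular junctions for the $H^1$-projection onto the Gibbs simplex

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 35R35, 35J57, 49J40.

*Key words and phrases.* Gibbs simplex, metric projection, free boundary, multiple membranes, $M$-matrix, multiphase field models.

**Abstract**

The free boundaries of the $H^1$-projection onto the Gibbs simplex are analyzed for any number of phases and in any dimension $d\ge2$. For locally Lipschitz forcing, an analogue of Caffarelli's alternative is proved at every interior point that satisfies a strict complementarity condition. Either the common zero set of the phases absent at the point has density zero there, or all free boundaries through the point are mutually tangent hypersurfaces of class $C^{1,\log}$. Examples show that the logarithmic modulus is optimal and that corners can occur in the first case. The proof applies to complementarity systems coupled by an irreducible, symmetric positive definite $M$-matrix. In particular, the $C^{1,\log}$-regularity at regular intersections of $N$ membranes with strictly ordered forces, known for $N=3$ and for $d=2$, is obtained for all $N$ and $d$.

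## 1 Introduction

Phase field models for alloys, structural design and data segmentation describe a mixture by volume fractions $u_1,\dots,u_n$, which are non-negative and sum to one. Each step of a projected gradient method for such a model requires the solution $\bar u$ of

$$\min\Big\{\tfrac12\|u-\varphi\|_{H^1}^2\ \text{ over } u\in\mathcal G\Big\},\qquad \mathcal G:=\{u\in H^1(\Omega)^n\mid \mathbf 1^\top u=1,\ u\ge0\}.\tag{P}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain and $\varphi\in H^1(\Omega)^n$. Adam, Hintermüller and Surowiec [1] developed a semismooth Newton method for (P). The essential unknowns for such a method are the active sets $\{\bar u_i=0\}$. We study their free boundaries $\Gamma_i:=\Omega\cap\partial\{\bar u_i>0\}$.

For $n=2$, (P) is locally an obstacle problem, and Caffarelli's alternative [4, 5] applies: at a nondegenerate free boundary point, either the active set has density zero or the free boundary is a $C^1$ hypersurface. For $n\ge3$, several free boundaries can meet. The Laplacian of each phase then jumps across the free boundaries of the others, and the scalar theory no longer applies.

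Our main result is an alternative for such junctions. Assume that $f:=-\Delta\varphi+\varphi$ is locally Lipschitz, and set $q:=\bar u-f$. Let $x_0\in\Omega$, let $I:=\{i\mid \bar u_i(x_0)=0\}$, and suppose that

$$q_i(x_0)\neq\frac1{n-|L|}\sum_{j\notin L}q_j(x_0)\qquad\text{whenever } i\in L\subset I.\tag{1}$$

The difference of the two sides is the value that the $i$-th multiplier takes when exactly the phases in $L$ are absent. Thus (1) is a strict complementarity condition. We prove that one of the following holds.

- The set $\{\bar u_i=0\text{ for all }i\in I\}$ has density zero at $x_0$.
- Near $x_0$, every free boundary through $x_0$ is the graph of a function $\xi_i\in C^{1,\log}$, that is,
$$|\nabla\xi_i(y)-\nabla\xi_i(\tilde y)|\le\frac{C}{\big|\log|y-\tilde y|\big|},\tag{2}$$
and these graphs are tangent wherever they meet.

In the second case we call $x_0$ *regular*. The modulus in (2) is optimal already for three phases in the plane. We do not describe the structure of the points of density zero.

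The closest earlier work concerns the $N$-membrane problem [6]. Savin and Yu proved $C^{1,1}$-regularity of its solutions and a Weiss-type monotonicity formula [11]. They then showed that the free boundaries are $C^{1,\log}$ near a regular intersection, defined by a half-space blow-up, for three membranes in any dimension [12] and for any number of membranes in the plane [13]. The logarithmic modulus, its optimality for three membranes, and its explanation through one-dimensional solutions with shifted free boundaries are due to them. To the best of our knowledge, the case $N\ge4$, $d\ge3$ was open. It is settled below, together with a density criterion for regularity.

When three or more phases are absent, (P) is not a membrane problem, since every pair of constraints is coupled. Vectorial problems with a single free boundary are treated in [2] and, for targets without corners, in [8, 9].

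Our proof differs from [12, 13] by separating Lipschitz regularity from the decay estimate. After a linear change of variables, the system has a maximum principle of the kind known from optimal switching [7]. This lets us use the directional monotonicity method of the scalar theory [5, 10]. An induction on the number of constraints then shows that $\varepsilon$-flat free boundaries are $C\varepsilon$-Lipschitz. The logarithmic decay follows from a differential inequality for one spherical moment, whose sign is determined by convex duality.

Section 2 derives the first-order system and its basic properties. Sections 3 and 4 treat flat solutions, and Section 5 proves the alternative. Section 6 contains the applications and two examples.

## 2 The First-Order System

Inequalities between vectors or matrices are understood entrywise. We write $x=(x',x_d)$, denote the gradient in $x'$ by $\nabla'$, and denote balls in $\mathbb R^{d-1}$ by $B_r'$.

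### 2.1 Reduction to a Complementarity System

The solution of (P) satisfies

$$u\in\mathcal G,\qquad \int_\Omega\nabla u:\nabla(v-u)+q\cdot(v-u)\,dx\ge0\tag{3}$$

for all $v\in\mathcal G$ such that $v-u$ has compact support. Let $\Pi:=\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^\top$.

**Lemma 2.1.** *Let $u$ satisfy (3) with $q\in L^\infty_{\rm loc}$. Then $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and there is a locally bounded $\lambda\ge0$ with $\lambda\cdot u=0$ and $\Delta u=\Pi q-\Pi\lambda$.*

*Proof.* Let $D$ be the distance to the unit simplex of $\mathbb R^n$. On a ball $B\Subset\Omega$, let $u^\gamma$ minimize
$$\int_B\tfrac12|\nabla v|^2+q\cdot v+\tfrac\gamma2D(v)^2\,dx\quad\text{over } v\in u+H^1_0(B)^n.$$
Then $\Delta u^\gamma=q+\gamma(D\nabla D)(u^\gamma)$. Since $D$ is convex, $\Delta D(u^\gamma)\ge\gamma D(u^\gamma)-|q|$ where $D(u^\gamma)>0$. The weak maximum principle gives $\gamma D(u^\gamma)\le\|q\|_{L^\infty(B)}$, so $\Delta u^\gamma$ is uniformly bounded. As $\gamma\to\infty$, $u^\gamma$ converges weakly to the unique constrained minimizer, which is $u$. Hence $R:=q-\Delta u$ is locally bounded.

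Testing (3) with $v=u+\zeta(e_i-u)$, $0\le\zeta\le1$, shows that $\lambda_i:=R_i-R\cdot u\ge0$. Clearly $\lambda\cdot u=0$. The equation follows from $\Pi\Delta u=\Delta u$. □

Near $x_0$, the multipliers of the phases outside $I$ vanish. Therefore $(u_i)_{i\in I}$ solves a system of the form

$$\Delta u=c-M\lambda,\qquad u\ge0,\quad\lambda\ge0,\quad\lambda\cdot u=0,\tag{S}$$

with $M=\Pi_{II}$ and $c=(\Pi q)_I$.

From now on, $M\in\mathbb R^{m\times m}$ is any symmetric positive definite matrix with $M_{ij}\le0$ for $i\ne j$, and $c$ is locally Lipschitz. Solutions of (S) belong to $W^{2,p}_{\rm loc}$ for all $p<\infty$. The matrix $G:=M^{-1}$ is non-negative, and all its entries are positive if $M$ is irreducible [3]. We set
$$|z|_G^2:=z\cdot Gz,\qquad \omega:=G\mathbf 1>0,\qquad g:=Gc,\qquad U:=Gu,$$
so that $\Delta U=g-\lambda$. For an index set $J$, let $c[J]$ be the vector that equals $(G_{JJ})^{-1}g_J$ on $J$ and zero elsewhere. The rescaling $u_r(x):=r^{-2}u(rx)$ solves (S) with $c(r\,\cdot)$.

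### 2.2 Basic Estimates

We use the following standard nondegeneracy property [5, 10]. If $s\ge0$ is continuous and $\Delta s\ge\kappa>0$ in $\{s>0\}$, then

$$\sup_{B_r(x)}s\ge\frac{\kappa r^2}{2d}\qquad\text{for }x\in\overline{\{s>0\}},\tag{4}$$

provided that $B_r(x)$ lies in the domain.

**Lemma 2.2.** *Let $u$ solve (S). With $C=C(d,M)$, the following hold.*

1. *Almost everywhere, $\Delta u=c[J(x)]$ with $J(x):=\{i\mid u_i(x)>0\}$. In particular, $|\Delta u|+|\lambda|\le C|c|$. Moreover, $\Delta u_i\ge c_i$ in $\{u_i>0\}$.*
2. *If $|c|\le A$ in $B_{2r}(x)$, then $\sup_{B_r(x)}(u_i+r|\nabla u_i|)\le C(u_i(x)+Ar^2)$.*
3. *If $\hat u$ solves (S) with $\hat c$, then $w:=u-\hat u$ satisfies $w\cdot G\Delta w\ge-|w|_G|c-\hat c|_G$ and $\Delta|w|_G\ge-|c-\hat c|_G$.*
4. *Let $P,J,L$ partition the indices. If $u_P>0$ and $u_L=0$ in an open set, then $u_J$ solves (S) there with the reduced data*
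$$\tilde M=M_{JJ}-M_{JL}M_{LL}^{-1}M_{LJ},\qquad\tilde c=c_J-M_{JL}M_{LL}^{-1}c_L.$$
*The matrix $\tilde M$ is positive definite and $\tilde M\le M_{JJ}$. If $c\ge0$, then $\tilde c\ge c_J$. If $P=\emptyset$, then $\tilde M^{-1}=G_{JJ}$ and $\tilde c=c[J]_J$.*

*Proof.* We have $\Delta u_i=0$ a.e. on $\{u_i=0\}$ and $\lambda_i=0$ on $\{u_i>0\}$. With the signs of $M$, this gives 1. Harnack's inequality and the interior gradient estimate give 2. For 3., note that
$$w\cdot G\Delta w=w\cdot G(c-\hat c)+u\cdot\hat\lambda+\hat u\cdot\lambda,$$
and apply Kato's inequality. For 4., use $\lambda_P=0$, eliminate $\lambda_L$ by means of $\Delta u_L=0$, and recall that $M_{LL}^{-1}\ge0$. □

Consequently, a sequence of solutions that is bounded at one point and has locally uniformly convergent data converges in $C^1_{\rm loc}$, along a subsequence, to a solution.

For membranes, the next estimate is in [11].

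**Proposition 2.3.** *If $u$ solves (S) in $B_1$, then $\|D^2u\|_{L^\infty(B_{1/2})}\le C(d,M)\,(\|u\|_{L^\infty(B_1)}+\|c\|_{C^{0,1}(B_1)})$.*

*Proof.* We use induction on $m$ and normalize the last factor to one. By Lemma 2.2.2 with $r=\sqrt{u_j(x)}/8$, each $\sqrt{u_j}$ is $C$-Lipschitz in $B_{3/4}$. Let $x\in B_{1/2}$ and $r^2:=u_i(x)=\max_ju_j(x)>0$. For a small $\theta=\theta(d,M)$ we have $u_i>0$ and $|u|\le Cr^2$ in $B_{\theta r}(x)$.

In this ball the other components, if any, solve a smaller system. By rescaling and induction, their second derivatives are bounded by $C$ in $B_{\theta r/2}(x)$. The same holds for $U_i$, by Schauder estimates for $\Delta U_i=g_i$, and hence for $u_i$. Finally, $D^2u=0$ a.e. on $\{u=0\}$. □

### 2.3 A Maximum Principle

**Lemma 2.4.** *Let $u$ solve (S). Let $Z$ be a continuous $\mathbb R^m$-valued function such that, for each $i$,*
$$\Delta Z_i\le0\ \text{ in }\{u_i>0\},\qquad(MZ)_i\ge0\ \text{ on }\{u_i=0\}.$$
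*Then $\mathcal N[Z]:=\max\{0,\max_i(-Z_i/\omega_i)\}$ is subharmonic.*

*Proof.* Suppose that $s:=\mathcal N[Z](x)=-Z_i(x)/\omega_i>0$. The vector $y:=Z(x)+s\omega$ is non-negative and $y_i=0$. Hence $0\ge(My)_i=(MZ(x))_i+s$, which forces $u_i(x)>0$. Near $x$, the subharmonic function $-Z_i/\omega_i$ therefore touches $\mathcal N[Z]$ from below. This gives the sub-mean value inequality on small balls around $x$. At zeros of $\mathcal N[Z]$, that inequality is trivial. □

**Lemma 2.5.** *Let $u$ solve (S) in $B_1$ with $g\ge\kappa\mathbf 1$, $\kappa>0$. There is $\delta=\delta(d,M,\kappa)>0$ with the following property. If $e\in\mathbb R^d$ satisfies $\partial_eg\le\frac\kappa2\mathbf 1$ and $\partial_eU-U\ge-\delta\mathbf 1$ in $B_1$, then $\partial_eU\ge U\ge0$ in $B_{1/2}$.*

*Proof.* Choose $\theta>0$ with $2d\theta\omega\le\frac\kappa2\mathbf 1$, and let $\delta:=\frac\theta4\min_i\omega_i$. For $y\in B_{1/2}$, set
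$$Z:=\partial_eU-U+\theta|x-y|^2\omega.$$
In $\{u_i>0\}$ we have $\Delta Z_i=\partial_eg_i-g_i+2d\theta\omega_i\le0$. On $\{u_i=0\}$ we have $\nabla u_i=0$, so $(MZ)_i=\theta|x-y|^2\ge0$. Since $Z\ge0$ on $\partial B_{1/2}(y)$, Lemma 2.4 gives $Z(y)\ge0$. □

## 3 Lipschitz Regularity of Flat Free Boundaries

In Sections 3 and 4 we assume that $\kappa\le c_i\le\kappa^{-1}$ for all $i$ and some $\kappa>0$. Constants depend only on $d$, $M$ and $\kappa$. For a unit vector $\nu$, define the half-space solution
$$h_\nu(x):=\tfrac12c(0)(x\cdot\nu)_+^2,\qquad h:=h_{e_d}.$$
We say that $u$ is *$\varepsilon$-monotone* in a ball if

$$|\nabla'u_i|\le\varepsilon\,\partial_du_i\qquad\text{there, for all }i.\tag{5}$$

The same term is used with another direction $\nu$ in place of $e_d$. If (5) holds and $y\in\Gamma_i$ lies in the ball, then within the ball

$$u_i(x)>0\ \text{ if }x_d-y_d>\varepsilon|x'-y'|,\qquad u_i(x)=0\ \text{ if }x_d-y_d\le-\varepsilon|x'-y'|.\tag{6}$$

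Lemma 2.5 yields monotonicity only for the combinations $U_i$. The next result passes to the individual components.

**Proposition 3.1.** *There are $\delta_1,C>0$ with the following property. Let $u$ solve (S) in $B_1$, let $0<\varepsilon\le\delta_1$, and assume that*
$$\|u-h\|_{C^1(B_1)}\le\delta_1,\qquad|\nabla'u|+|\nabla c|\le\varepsilon\ \text{ in }B_1.$$
*Then $u$ is $C\varepsilon$-monotone in $B_{1/4}$.*

*Proof.* Let $\tau\perp e_d$ be a unit vector and $e:=e_d+(\eta/\varepsilon)\tau$. Since $\partial_dh\ge h$ in $B_1$, we have $\partial_eU-U\ge-C(\delta_1+\eta)\mathbf 1$. Also, $|\partial_eg|\le C(\delta_1+\eta)$ and $g\ge\kappa\omega$. Hence Lemma 2.5 applies for a fixed small $\eta$ and all $\delta_1\le\eta$. Using both $\tau$ and $-\tau$, we obtain

$$\partial_dU\ge0,\qquad|\nabla'u|\le C\varepsilon|\nabla u|\qquad\text{in }B_{1/2}.\tag{7}$$

We now use induction on $m$, assuming the proposition for all smaller matrices and all $\kappa$. If the assertion fails, there are solutions $u^k$ satisfying the hypotheses with $\varepsilon_k\le\delta_k\to0$, an index $i$, and points $x_k\in B_{1/4}$ such that

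$$|\nabla'u_i^k(x_k)|>k\varepsilon_k\,\partial_du^k_i(x_k).\tag{8}$$

In particular, $r_k:=|u^k(x_k)|^{1/2}>0$. We have $r_k\to0$. Otherwise, along a subsequence, $(x_k)_d$ and hence $\partial_du_i^k(x_k)$ would have a positive lower bound, contrary to (8).

Set $v^k(x):=r_k^{-2}u^k(x_k+r_kx)$. Then $|v^k(0)|=1$, and (7) gives $|\nabla'v^k|\le C_R\varepsilon_k$ on each ball $B_R$. A subsequence converges in $C^1_{\rm loc}$ to a solution $v=v(x_d)$ with constant data, for which $Gv$ is nondecreasing. Thus $v$ is bounded on $(-\infty,0]$. Moreover, each $v_j$ is convex, with $v_j''\ge\kappa$ where $v_j>0$. It follows that
$$\{v_j>0\}=(t_j,\infty)\quad\text{for some }t_j\in(-\infty,\infty].$$

If $t_i<0$, then $v_i'(0)>0$, which contradicts (8). If $t_i>0$, then (4) shows that $v_i^k$ vanishes near the origin for large $k$. This also contradicts (8).

Hence $i\in J:=\{j\mid t_j=0\}$, and $|J|<m$ because $v(0)\ne0$. For $m=1$, this is already a contradiction. In general, choose $\rho>0$ with $2\rho<|t_j|$ for all $j\notin J$. For large $k$, $v^k_j$ is positive in $B_\rho$ if $t_j<0$ and, by (4), vanishes there if $t_j>0$. Therefore $v^k_J$ solves a fixed reduced system in $B_\rho$, up to the convergent data $\tilde c^k$, and it tends in $C^1$ to the corresponding half-space solution.

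The induction hypothesis, applied after rescaling by $\rho$, gives $|\nabla'v_i^k(0)|\le C'\varepsilon_k\partial_dv_i^k(0)$ with $C'$ independent of $k$. This contradicts (8). □

Flatness and monotonicity thus control each other linearly.

**Proposition 3.2.** *There are $\varepsilon_0>0$ and $C_0\ge1$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $|\nabla c|\le\varepsilon$.*

1. *If $u$ solves (S) and $|u-h|\le\varepsilon$ in $B_1$, then $u$ is $C_0\varepsilon$-monotone in $B_{1/8}$.*
2. *If $u$ is an $\varepsilon$-monotone solution in $B_8$ and every $\Gamma_i$ meets $\overline{B_\varepsilon}$, then $|u-h|\le C_0\varepsilon$ in $B_1$. Moreover, in $B_8$ we have $u>0$ for $x_d>10\varepsilon$ and $u=0$ for $x_d<-10\varepsilon$.*

*Proof.* For 1., Lemma 2.2.3 with $\hat u=h$ yields the Caccioppoli estimate $\|\nabla(u-h)\|_{L^2(B_{7/8})}\le C\varepsilon$. The same lemma, applied to translates of $u$, gives $\Delta|\partial_lu|_G\ge-C\varepsilon$. Since $\partial_lh=0$ for $l<d$, the mean value inequality shows that $|\nabla'u|\le C\varepsilon$ in $B_{1/2}$. As $\Delta(u-h)$ is bounded, we also have $|\nabla(u-h)|\le C\sqrt\varepsilon$ there. Now apply Proposition 3.1 to the rescaling of $u$ by $1/2$.

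The last assertion in 2. follows from (6). Thus $\Delta(u-h)$ is $O(1)$ in the strip $|x_d|\le10\varepsilon$ and $O(\varepsilon)$ outside it. By Lemma 2.2.2 and (5), $|\nabla'u|\le C\varepsilon$ in $B_2$. Fix $\zeta\in C_c^\infty(B_1')$ with $\int\zeta=1$, and let $w(t):=\int(u-h)(x',t)\zeta(x')\,dx'$. Then
$$w''=\int\zeta\,\Delta(u-h)+\nabla'u\,\nabla'\zeta\,dx',\qquad\text{so that}\qquad\int_{-1}^1|w''|\,dt\le C\varepsilon.$$
Since $w$ vanishes near $t=-1$, we obtain $|w|\le C\varepsilon$ on $[-1,1]$. The bound on $\nabla'u$ completes the proof. □

## 4 Second-Order Analysis

We measure flatness by
$$E(\rho):=\min_{|\nu|=1}\|u_\rho-h_\nu\|_{L^\infty(B_1)}.$$
To first order, the components of a flat solution can tilt independently, so linearization gives no decay of $E$. The decay comes from the thin layer between the free boundaries.

### 4.1 An Inequality for One-Dimensional Solutions

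**Lemma 4.1.** *Let $c$ be constant. For $b\in\mathbb R^m$, set $\beta_i:=-(Gb)_i/g_i$ and*
$$\Psi(b):=\frac18\sum_{i\ne j}|M_{ij}|\,g_ig_j\,|\beta_i-\beta_j|^3.$$
*There is an odd polynomial $\mathcal P$, depending only on $M$ and $c$, with the following property. If $z$ solves (S) on $\mathbb R$, with $z=0$ for $t\le-T$ and $z=\frac12ct^2+bt+a$ for $t\ge T$, then*
$$-a\cdot Gb\ \ge\ \Psi(b)+\mathcal P(b).$$
*If $M$ is irreducible, then $\Psi(b)=0$ only for $b\in\mathbb Rc$.*

*Proof.* Since $\lambda\cdot z'=0$, we have $|z'|_G^2=2g\cdot z$. Hence $(z\cdot Gz')'=|z'|_G^2+g\cdot z=\frac32|z'|_G^2$.

Compare the flux $\sigma:=Gz'$ with $\hat\sigma_i(t):=g_i(t-\beta_i)_+$. The difference has compact support, and $\hat\sigma'\le g$. By convexity and $z\cdot\sigma'=z\cdot g$,
$$\int\hat\sigma\cdot M\hat\sigma-\sigma\cdot M\sigma\,dt\ \ge\ 2\int z'\cdot(\hat\sigma-\sigma)\,dt=2\int z\cdot(g-\hat\sigma')\,dt\ \ge\ 0.$$
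For large $\ell$, this reads
$$\tfrac23\,z(\ell)\cdot Gz'(\ell)\le\sum_{i,j}M_{ij}g_ig_j\int_{-\infty}^\ell(t-\beta_i)_+(t-\beta_j)_+\,dt.$$
Both sides are polynomials in $\ell$ with the same derivative, so the inequality holds for their constant terms. On the left, the constant term is $\frac23a\cdot Gb$. With $s:=\frac12(\beta_i+\beta_j)$, the integral on the right equals
$$\tfrac13(\ell-s)^3-\tfrac14(\beta_i-\beta_j)^2(\ell-s)+\tfrac1{12}|\beta_i-\beta_j|^3.$$
At $\ell=0$, the first two terms are odd polynomials in $b$. Since $M_{ij}\le0$ for $i\neq j$, the inequality follows.

If $M$ is irreducible and $\Psi(b)=0$, then all $\beta_i$ coincide. Hence $Gb\in\mathbb Rg$. □

### 4.2 Decay of the Flatness

For $l=1,\dots,d-1$, define
$$p_l(\rho):=\int_{\partial B_1}u_\rho\,x_lx_d\,dS,\qquad\Phi(\rho):=\sum_{l<d}|p_l(\rho)|_G^2.$$
The function $x_lx_d$ is harmonic, homogeneous of degree two, and odd in $x_l$. Green's formula therefore gives

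$$p_l(\rho)=\int_{\partial B_1}(u_\rho-h)\,x_lx_d\,dS,\qquad\rho\,p_l'(\rho)=\int_{B_1}\Delta(u_\rho-h)\,x_lx_d\,dx.\tag{9}$$

**Lemma 4.2.** *Let $M$ be irreducible. There are $\varepsilon_1,\theta,C_1>0$ with the following property. Let $0<\rho\le\varepsilon\le\varepsilon_1$. Suppose that $u$ solves (S) with $|u-h|\le\varepsilon$ and $|\nabla c|\le\varepsilon^3$ in $B_1$, and that every $\Gamma_i$ meets $\overline{B_{\varepsilon^2\rho}}$. Then $\Phi(\rho)\le C_1\varepsilon^2$. If in addition $E(\rho)>\varepsilon/2$, then*
$$\rho\,\Phi'(\rho)\ge\theta\varepsilon^3.$$

*Proof.* By Proposition 3.2.1, $u$ is $C_0\varepsilon$-monotone in $B_{1/8}$. Let $v:=u_\rho$ and $T:=10C_0$. For $\varepsilon\le R\le(64\varepsilon)^{-1}$, Proposition 3.2.2 applies to $u_{R\rho}$ and gives

$$|v-h|\le C\varepsilon R^2\ \text{ in }B_R,\tag{10}$$

$$v>0\ \text{ in }B_{8R}\cap\{x_d>T\varepsilon R\},\qquad v=0\ \text{ in }B_{8R}\cap\{x_d<-T\varepsilon R\}.\tag{11}$$

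The bound on $\Phi$ follows from (9) and (10).

Suppose that the second assertion fails. Then there is a sequence of such configurations with $\varepsilon=\varepsilon_k\to0$, $E(\rho_k)>\varepsilon_k/2$, and

$$\limsup_k\ \varepsilon_k^{-3}\rho_k\Phi_k'(\rho_k)\le0.\tag{12}$$

We write $v^k$ and $h^k$ for the corresponding functions and assume that $c^k(0)$ converges to a vector $c$.

*Step 1: The outer limit.* Let $w^k:=(v^k-h^k)/\varepsilon$ and fix $R>0$. By (11) and Lemma 2.2.2, $|w^k|\le C_R\varepsilon$ in $B_{4R}\cap\{x_d\le T\varepsilon R\}$. In the half-ball
$$B_{2R}(T\varepsilon Re_d)\cap\{x_d>T\varepsilon R\}$$
we have $|w^k|\le C_R$ and $|\Delta w^k|\le C_R\varepsilon^2$. Let $\psi^k$ be harmonic in this half-ball, equal to $w^k$ on the curved boundary and to zero on the flat boundary. Then

$$|w^k-\psi^k|\le C_R\varepsilon.\tag{13}$$

The odd reflections of $\psi^k$ are uniformly bounded harmonic functions, so a subsequence converges in $C^1_{\rm loc}(B_{2R})$.

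By a diagonal argument, $w^k\to w$ locally uniformly in $\mathbb R^d$. The limit vanishes for $x_d\le0$ and is harmonic for $x_d>0$. By (10), $|w|\le C|x|^2$. Reflection and Liouville's theorem give
$$w(x)=(x_d)_+\,Bx'\qquad\text{for some }B\in\mathbb R^{m\times(d-1)}.$$
If $\nu$ is the unit vector in the direction $(\varepsilon\tau,1)$, $\tau\in\mathbb R^{d-1}$, then $h^k_\nu=h^k+\varepsilon c\,(x_d)_+\,\tau\cdot x'+o(\varepsilon)$ in $B_1$. Since $E(\rho_k)>\varepsilon/2$, we conclude that

$$\operatorname{range}B\not\subset\mathbb Rc.\tag{14}$$

*Step 2: The moments.* By (9), $p_l(\rho_k)/\varepsilon\to\alpha_dBe_l$, where $\alpha_d:=\int_{\partial B_1}x_1^2(x_d)_+^2\,dS$. For $y\in B_1'$, let $J_k(y,t):=\{i\mid v^k_i(y,\varepsilon t)>0\}$ and
$$F_k(y):=\int_{-T}^T\big(c[J_k(y,t)]-c\,\chi_{\{t>0\}}\big)\,t\,dt.$$
These functions are uniformly bounded. Outside the strip $|x_d|\le T\varepsilon$, we have $|\Delta(v^k-h^k)|\le C\varepsilon^3$ in $B_1$. Inside the strip we use Lemma 2.2.1. Then (9) gives $\rho_kp_l'(\rho_k)=\varepsilon^2\int_{B_1'}F_k\,y_l\,dy+o(\varepsilon^2)$, and therefore

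$$\varepsilon^{-3}\rho_k\Phi_k'(\rho_k)=2\alpha_d\int_{B_1'}F_k(y)\cdot GBy\,dy+o(1).\tag{15}$$

*Step 3: The inner limit.* Fix $y\in B_1'$ and consider the solutions $z^k(x):=\varepsilon^{-2}v^k((y,0)+\varepsilon x)$. On balls exhausting $\mathbb R^d$, they are $C_0\varepsilon$-monotone, vanish for $x_d<-T$, and are positive for $x_d>T$. Thus every subsequence has a further subsequence along which $z^k$ converges to a solution $z=z(x_d)$. By (6), we may also assume that the free boundaries converge to hyperplanes $\{x_d=t_i\}$ with $|t_i|\le T$.

We have $z_i=0$ below $t_i$ and $z_i''\ge\kappa$ above $t_i$. Hence $c[J_k(y,t)]\to z''(t)$ for a.e. $t$. Write $z=\frac12ct^2+bt+a$ for $t\ge T$. Then
$$F_k(y)\to Tz'(T)-z(T)-\tfrac12cT^2=-a.$$
To identify $b$, let $t>T$. We have $\varepsilon^{-1}w^k(y,\varepsilon t)\to bt+a$ and, with $R=1$, $\varepsilon^{-1}\psi^k(y,\varepsilon t)\to(t-T)By$. By (13), the difference of these limits is bounded independently of $t$. Thus $b=By$, and Lemma 4.1 gives
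$$\liminf_kF_k(y)\cdot GBy\ge\Psi(By)+\mathcal P(By).$$

The odd function $\mathcal P(By)$ integrates to zero over $B_1'$. By Fatou's lemma, the lower limit of (15) is therefore at least $2\alpha_d\int_{B_1'}\Psi(By)\,dy$. This is positive by (14), which contradicts (12). □

**Proposition 4.3.** *Let $M$ be irreducible. There is $K>0$ with the following property. Let $u$ solve (S) in $B_1$ with $E(1)\le\varepsilon_1$, and let $0<\varepsilon\le\varepsilon_1$. Suppose that $|\nabla c|\le\varepsilon^3$ and $\operatorname{dist}(0,\Gamma_i)\le\varepsilon^2e^{-2K/\varepsilon}$ for all $i$. Then $E(\rho)\le\varepsilon$ for some $\rho\in[e^{-2K/\varepsilon},1]$.*

*Proof.* Let $K:=2+C_1/\theta$. Suppose first that $E(1)\le\eta\le\varepsilon_1$, $|\nabla c|\le\eta^3$, and $\operatorname{dist}(0,\Gamma_i)\le\eta^2e^{-K/\eta}$ for all $i$. We claim that $E(\rho)\le\eta/2$ for some $\rho\in[e^{-K/\eta},\eta]$. Otherwise, after a rotation, Lemma 4.2 applies on this whole interval. Integrating gives
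$$C_1\eta^2\ge\Phi(\eta)\ge\theta\eta^3\big(K/\eta-|\log\eta|\big)\ge\theta(K-1)\eta^2,$$
which is false.

Apply the claim successively, rescaling each time, for those $\eta=\varepsilon_1,\varepsilon_1/2,\dots$ that exceed $\varepsilon$. The sum of their reciprocals is at most $2/\varepsilon$. Hence the hypotheses hold at every step, and the final radius is at least $e^{-2K/\varepsilon}$. □

### 4.3 Regularity of Flat Solutions

Let $Q:=B'_{1/32}\times(-\frac1{32},\frac1{32})$.

**Theorem 4.4.** *Let $\kappa\le c_i\le\kappa^{-1}$. There are $\varepsilon_*,C>0$, depending only on $d$, $M$ and $\kappa$, such that the following hold whenever $u$ solves (S) with $|u-h|\le\varepsilon_*$ and $|\nabla c|\le\varepsilon_*$ in $B_1$.*

1. *In $Q$, each set $\{u_i>0\}$ equals $\{x_d>\xi_i(x')\}$, where $\xi_i\in C^1$ satisfies (2).*
2. *If $M$ is irreducible and $x_0\in Q$ lies on every $\Gamma_i$, then the free boundaries have a common normal $\nu$ at $x_0$, and for small $r$,*
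$$\sup_{B_r(x_0)}\big|u(x)-\tfrac12c(x_0)\big((x-x_0)\cdot\nu\big)_+^2\big|\le\frac{Cr^2}{|\log r|}.\tag{16}$$
3. *If $M_{ij}<0$, then $\Gamma_i$ and $\Gamma_j$ are tangent wherever they meet in $Q$.*

*Proof.* By Proposition 3.2.1, $u$ is $C_0\varepsilon_*$-monotone in $B_{1/8}$. In $B_{1/2}$, we have $u>0$ for $x_d>C\sqrt{\varepsilon_*}$ and, by (4), $u=0$ for $x_d<-C\sqrt{\varepsilon_*}$. By (6), the graph representation holds with $C_0\varepsilon_*$-Lipschitz functions $\xi_i$.

Fix $x_0\in\Gamma_i\cap Q$ and a small $r$, and set $s:=r^{1/(m+1)}$. At most $m-1$ of the distances $\operatorname{dist}(x_0,\Gamma_j)$ are positive. Hence, for some $R\in\{s,s^2,\dots,s^m\}$, none of them lies in $(sR,R]$. Note that $sR\ge r$.

A component whose distance exceeds $R$ is either positive or zero throughout $B_R(x_0)$. We remove these components by Lemma 2.2.4. The reduced system splits into irreducible blocks; let $J$ be the block containing $i$. Only finitely many matrices arise in this way, and $\kappa\le\tilde c_j\le C$. We may therefore use the same constants for all of them.

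Let $v$ be the rescaling of $u_J$ at $x_0$ by $R/8$. It is $C_0\varepsilon_*$-monotone in $B_8$, its free boundaries meet $\overline{B_{8s}}$, and its data are $Cs$-Lipschitz. If first $\varepsilon_*$ and then $r$ are small enough, Proposition 3.2.2 shows that $v$ has flatness $E(1)\le\varepsilon_1$.

Now set $\varepsilon:=4K/|\log s|$, so that $e^{-2K/\varepsilon}=s^{1/2}$. For small $r$ we have $Cs\le\varepsilon^3$ and $8s\le\varepsilon^2s^{1/2}$. By Proposition 4.3, $u_J$ has flatness at most $\varepsilon$ in a ball around $x_0$ of radius at least $s^{1/2}R/8\ge64r$. By Proposition 3.2.1,

$$u_J\ \text{ is }\ \frac{C}{|\log r|}\text{-monotone in }B_{8r}(x_0)\text{ in some direction }\nu_r.\tag{17}$$

Since $\nabla u_i$ does not vanish identically in this ball, $\nu_r$ is close to $e_d$. By (6), $\xi_i$ differs on $B'_{r/2}(x_0')$ from an affine function by a function with Lipschitz constant $C/|\log r|$. As $x_0$ and the small radius $r$ are arbitrary, this proves 1.

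For each $j\in J$ with $x_0\in\Gamma_j$, (17) also shows that the normal of $\Gamma_j$ at $x_0$ lies within $C/|\log r|$ of $\nu_r$. Under the hypotheses of 2., $J$ contains all indices for every $r$. Thus the normals coincide, and (16) follows from (17) and Proposition 3.2.2. In 3., we have $\tilde M_{ij}\le M_{ij}<0$, so $j\in J$ for every $r$. The two normals again coincide. □

## 5 The Density Alternative

We now drop the assumption $c>0$ and show that positive density of $\{u=0\}$ implies flatness.

**Proposition 5.1.** *Let $M$ be irreducible, and let $c$ be constant with $g>0$. Let $v$ solve (S) in $\mathbb R^d$ and be homogeneous of degree two. If $\Lambda:=\{v=0\}$ has positive measure, then $v=\frac12a\,(x\cdot\nu)_+^2$ for some $a\ge0$ and some unit vector $\nu$.*

*Proof.* We first show that the components of $V:=Gv$ are convex. For $e\in\mathbb R^d$, let
$$Z:=V(\cdot+e)+V(\cdot-e)-2V.$$
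This function is bounded, by Proposition 2.3 and homogeneity. We have $\Delta V_i\le g_i$ everywhere, with equality in $\{v_i>0\}$, so $\Delta Z_i\le0$ in that set. On $\{v_i=0\}$, we have $(MZ)_i=v_i(\cdot+e)+v_i(\cdot-e)\ge0$.

By Lemma 2.4, $\mathcal N[Z]$ is a bounded subharmonic function. It vanishes on the cone $\Lambda$. Averaging over large balls gives
$$\sup\mathcal N[Z]\le\Big(1-\frac{|\Lambda\cap B_1|}{|B_1|}\Big)\sup\mathcal N[Z].$$
Hence $Z\ge0$, and each $V_i$ is convex.

Consequently, $\Lambda=\{V\le0\}$ is a closed convex cone with nonempty interior. We may assume that $\Lambda\ne\mathbb R^d$. Its complement is then connected, being star-shaped with respect to any point of $-\operatorname{int}\Lambda$.

We claim that $-e\in\partial\Lambda$ implies $e\in\Lambda$. Suppose that $e\notin\Lambda$. Since $V$ is convex and vanishes on the ray through $-e$, we have $Y:=\partial_eV\ge0$. Let $x\notin\Lambda$, and suppose that $A:=\{i\mid Y_i(x)=0\}$ is nonempty. If $v_i(x)=0$ for all $i\in A$, then $A$ is a proper subset of the indices, and
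$$0=\partial_ev_i(x)=\sum_{j\notin A}M_{ij}Y_j(x)\qquad\text{for all }i\in A.$$
This contradicts irreducibility. So $v_i(x)>0$ for some $i\in A$. Then $Y_i$ is harmonic and non-negative near $x$, and hence vanishes near $x$.

The set $\{\min_iY_i=0\}$ is therefore open and closed in $\mathbb R^d\setminus\Lambda$. It does not contain $e$, because $Y(e)=2Gv(e)>0$. Thus $Y>0$ outside $\Lambda$.

Let $\delta$ be as in Lemma 2.5. By compactness, $tY-V\ge-\frac\delta2\mathbf 1$ in $B_1$ for some large $t$. Lemma 2.5 then applies to all $\tilde e$ near $te$ and gives $\partial_{\tilde e}V\ge0$ in $B_{1/2}$. As $V\ge0=V(0)$, it follows that $-\tilde e\in\Lambda$. Hence $-e$ is an interior point of $\Lambda$, a contradiction. This proves the claim.

Thus $\partial\Lambda$ lies in the proper subspace $\Lambda\cap(-\Lambda)$. Since $\partial\Lambda$ separates $\mathbb R^d$, this subspace is a hyperplane $\nu^\perp$, and $\Lambda$ is a half-space. A convex function that vanishes on $\nu^\perp$ depends only on $x\cdot\nu$. Homogeneity completes the proof. □

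The strict complementarity condition for (S) at $x_0$ reads:

$$\text{for every nonempty index set }L,\text{ no entry of }M_{LL}^{-1}c_L(x_0)\text{ is zero.}\tag{18}$$

It holds, in particular, if $c(x_0)>0$.

**Theorem 5.2.** *Let $M$ be irreducible and $c$ locally Lipschitz. Let $u$ solve (S) near $x_0$, with $u(x_0)=0$, and assume (18). Then either $\{u=0\}$ has density zero at $x_0$, or there are a possibly empty index set $J$, a unit vector $\nu$, and a neighborhood of $x_0$ in which the following hold.*

1. *For $i\notin J$, $u_i$ vanishes identically.*
2. *For $i\in J$, $\{u_i>0\}$ is the epigraph in the direction $\nu$ of a $C^{1,\log}$ function, and $\Gamma_i$ passes through $x_0$ with normal $\nu$.*
3. *The expansion (16) holds with $c[J](x_0)$ in place of $c(x_0)$. The entries of this vector in $J$ are positive.*

*In particular, the density of $\{u=0\}$ at $x_0$ exists and equals $0$, $\frac12$ or $1$.*

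*Proof.* Let $x_0=0$, and suppose that $|\{u_{r_k}=0\}\cap B_1|\ge\eta>0$ for some $r_k\to0$. Since $\lambda=g$ a.e. on $\{u=0\}$, we have $g(0)\ge0$. By (18), $g(0)>0$. A subsequence of $u_{r_k}$ converges to an entire solution $v$ with data $c(0)$, and $|\{v=0\}\cap B_1|\ge\eta$.

To see that $v$ is homogeneous, we use the Weiss functional [11, 14]
$$W(r):=\int_{B_1}|\nabla u_r|_G^2+2g(0)\cdot u_r\,dx-2\int_{\partial B_1}|u_r|_G^2\,dS.$$
It is bounded by Lemma 2.2.2. Let $\dot u_r:=r\partial_ru_r=x\cdot\nabla u_r-2u_r$. This function is orthogonal to the multiplier, so integration by parts gives
$$rW'(r)=2\int_{\partial B_1}|\dot u_r|_G^2\,dS+2\int_{B_1}\dot u_r\cdot\big(g(0)-g(rx)\big)\,dx.$$
The last term is $O(r)$. Hence $r^{-1}\int_{\partial B_1}|\dot u_r|_G^2\,dS$ is integrable at $r=0$, which implies $x\cdot\nabla v=2v$.

By Proposition 5.1, $v=\frac12a(x\cdot\nu)_+^2$. Let $J:=\{i\mid a_i>0\}$, so that $a=c[J](0)$, and let $L$ be the complement of $J$. Suppose that $L\ne\emptyset$. In $\{x\cdot\nu>0\}$, the multiplier of $v_L$ is $\lambda^*:=M_{LL}^{-1}c_L(0)$. It is non-negative, and hence positive by (18). Near the origin,
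$$M_{LL}^{-1}\Delta u_L=M_{LL}^{-1}c_L-\lambda_L-M_{LL}^{-1}M_{LJ}\lambda_J\ge\tfrac12\lambda^*-\lambda_L.$$
Where it is positive, $s:=(u_L\cdot M_{LL}^{-1}u_L)^{1/2}$ therefore satisfies $s\Delta s\ge\frac12\lambda^*\cdot u_L\ge\kappa's$ for some $\kappa'>0$. Since $v_L=0$, (4) shows that $u_L$ vanishes near the origin. This proves 1.

If $J\neq\emptyset$, then $u_J$ solves the reduced system with matrix $(G_{JJ})^{-1}$. This matrix is irreducible because $G_{JJ}>0$, and the reduced data at the origin equal $a_J>0$. For large $k$, Theorem 4.4 applies to $(u_J)_{r_k}$ after a rotation. This gives 2. and 3. □

## 6 Applications and Examples

### 6.1 Projection onto the Gibbs Simplex

**Theorem 6.1.** *Let $d,n\ge2$. Let $u$ solve (P) with $f=-\Delta\varphi+\varphi$ locally Lipschitz or, more generally, let $u$ satisfy (3) with $q$ locally Lipschitz. Then $u\in C^{1,1}_{\rm loc}(\Omega)^n$.*

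*Moreover, let $x_0\in\Omega$ satisfy (1) with $I\ne\emptyset$. Then either $\{u_I=0\}$ has density zero at $x_0$, or conclusions 1.–3. of Theorem 5.2 hold for $u_I$. In the second case, all free boundaries are $C^{1,\log}$ hypersurfaces in a neighborhood of $x_0$, and any two are tangent wherever they meet in it.*

*Proof.* For (P), Lemma 2.1 shows that $q=u-f$ is locally Lipschitz. Near any point, $u_I$ solves (S) with $M=\Pi_{II}$. This matrix is positive definite because $|I|<n$, and all its off-diagonal entries are negative.

By Proposition 2.3, $u_I$ is $C^{1,1}$. The remaining phases sum to $1-\mathbf 1^\top u_I$, and their differences solve Poisson equations with Lipschitz data. So they are $C^{1,1}$ as well.

For $L\subset I$, we have $\Pi_{LL}^{-1}=\mathrm{Id}+(n-|L|)^{-1}\mathbf 1\mathbf 1^\top$. Hence
$$\big(\Pi_{LL}^{-1}(\Pi q)_L\big)_i=q_i-\frac1{n-|L|}\sum_{j\notin L}q_j,$$
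and (18) is exactly (1). The assertions follow from Theorem 5.2 and from Theorem 4.4.3, applied to the reduced system. □

### 6.2 Phase Fields and Multiple Membranes

Critical points in $\mathcal G$ of the Ginzburg–Landau energy $\int_\Omega\epsilon|\nabla u|^2+\epsilon^{-1}u\cdot(\mathbf 1-u)\,dx$, used as a regularizer in [1], satisfy (3) with $q=-\epsilon^{-2}u$. The left side of (1) is then zero and the right side is negative. For these critical points, the alternative thus holds without further assumptions at every interior point where a phase is absent.

In the $N$-membrane problem, one minimizes $\sum_k\mu_k\int\frac12|\nabla w_k|^2+f_kw_k\,dx$ over $w_1\ge\dots\ge w_N$, with weights $\mu_k>0$ and given boundary values. Assume that the forces are locally Lipschitz and that $f_1>\dots>f_N$.

**Corollary 6.2.** *Let $N,d\ge2$, and let $w_j,\dots,w_l$, $j<l$, be a maximal group of membranes that touch at an interior point $x_0$. Then either $\{w_j=\dots=w_l\}$ has density zero at $x_0$, or those free boundaries $\partial\{w_k>w_{k+1}\}$, $j\le k<l$, that contain $x_0$ are $C^{1,\log}$ hypersurfaces near $x_0$ with a common normal at $x_0$. The latter holds, in particular, if one blow-up of the differences at $x_0$ is $\big(\frac12(f_k-f_{k+1})(x_0)(x\cdot\nu)_+^2\big)_{j\le k<l}$.*

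*Proof.* The penalty argument in Lemma 2.1 works for any closed convex set and any inner product. It gives $\mu_k(\Delta w_k-f_k)=\lambda_{k-1}-\lambda_k$, with $\lambda_0=\lambda_N=0$. Near $x_0$, the differences $u_k:=w_k-w_{k+1}$, $j\le k<l$, therefore solve (S) with $c_k=f_k-f_{k+1}>0$. The matrix is tridiagonal, positive definite and irreducible, with entries
$$M_{kk}=\mu_k^{-1}+\mu_{k+1}^{-1},\qquad M_{k,k+1}=-\mu_{k+1}^{-1}.$$
Apply Theorems 5.2 and 4.4. □

### 6.3 Sharpness

Let $(u_1,\dots,u_{n-1})$ solve (S) with $M=\Pi_{II}$, $I=\{1,\dots,n-1\}$, and constant $c>0$. On a small ball $\Omega$ around one of its zeros, this solution arises from (P). Indeed, set $u_n:=1-\sum_{i<n}u_i$, $c_n:=-\sum_{i<n}c_i$ and $\lambda_n:=0$, and define $\varphi$ by
$$(u-\varphi,v)_{H^1}=\int_\Omega\Pi\lambda\cdot v\,dx\qquad\text{for all }v\in H^1(\Omega)^n.$$
Then $u$ is the projection of $\varphi$, the forcing $f=u-c$ is Lipschitz, and (1) holds. It therefore suffices to construct examples for (S). Both examples are planar.

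**Example 6.3 (The modulus is optimal).** For three membranes, this is due to Savin and Yu [12]. We give a short direct argument.

Let $n=3$ and $c=(1,1)$. Let $u$ minimize $\int_{B_1}\frac12|\nabla u|_G^2+g\cdot u\,dx$ over $u\ge0$, with boundary values $u_{1,2}=\frac12(1\pm\delta x_1)(x_2)_+^2$. Then $u$ solves (S), and $|u-h|\le C\delta$ by Lemma 2.2.3. So Theorem 4.4 applies for small $\delta>0$. By uniqueness, $u_2(x_1,x_2)=u_1(-x_1,x_2)$. Hence the two graphs meet at a point $x_*$ on the axis $x_1=0$, and their common tangent there is horizontal.

The function $w:=u_1-u_2$ is odd in $x_1$ and satisfies $\Delta w=\lambda_2-\lambda_1\le0$ in $\{w<0\}$. Thus $w\ge0$ and $\xi_1\le\xi_2$ for $x_1>0$. Above both graphs, $w$ is harmonic. This region is connected within $\{u>0\}$ to the cap $\{x_2>C\sqrt\delta\}$, on which $w\not\equiv0$. Consequently, above the graphs, $w>0$ for $x_1>0$ and $\partial_1w>0$ on the axis.

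Write $x-x_*=\zeta=re^{i\vartheta}$ and consider the harmonic function
$$H:=\operatorname{Im}\big(\zeta^2(\log(i/\zeta))^{-1/2}\big).$$
The expression in brackets has argument $2\vartheta-\frac12\arctan\frac{\pi/2-\vartheta}{|\log r|}$. Hence $H$ is positive for $\vartheta_0(r)<\vartheta<\pi/2$ and vanishes at both ends, where $\vartheta_0(r)=(\frac\pi8+o(1))/|\log r|$.

Suppose that $\xi_2(t)-\xi_2(0)\le t/(3|\log t|)$ for all small $t>0$. Since $\frac13<\frac\pi8$, the region $\{0<r\le r_0,\ \vartheta_0\le\vartheta\le\pi/2\}$ lies above both graphs for small $r_0$. The maximum principle gives $w\ge\eta H$ there for some $\eta>0$. On the ray $\vartheta=\pi/4$, this yields $w\ge\frac\eta2r^2|\log r|^{-1/2}$. But (16) gives $|w|\le Cr^2/|\log r|$, a contradiction. Therefore
$$\limsup_{t\downarrow0}\ \frac{|\log t|}{t}\big(\xi_2(t)-\xi_2(0)\big)\ge\frac13.$$
As $\xi_2'(0)=0$, the derivative $\xi_2'$ has no modulus of continuity of order $o(1/|\log t|)$.

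**Example 6.4 (Corners at a point of density zero).** Let $n=4$ and $c=\frac14\mathbf 1$. Then $G=\mathrm{Id}+\mathbf 1\mathbf 1^\top$ and $g=\mathbf 1$. A non-negative $C^{1,1}$ function solves (S) if $\Delta u_i=(1+|J(x)|)^{-1}$ for $i\in J(x)$.

Set $\alpha:=\frac\pi2+\frac12\arctan\frac{\sqrt3}5$ and $\alpha':=\frac{2\pi}3-\alpha$. In polar coordinates with $|\vartheta|\le\pi$, define
$$u_1:=\frac{r^2}6\sin^2\big((\alpha-|\vartheta|)_+\big)+\frac{r^2}{12}\sin^2\big((\alpha'-|\vartheta|)_+\big).$$
Let $u_2$ and $u_3$ be its rotations by $\pm2\pi/3$. The choice of $\alpha$ gives $2\sin2\alpha+\sin2\alpha'=0$, so $u_1$ is $C^{1,1}$ across $\vartheta=0$.

For $|\vartheta|<\alpha'$, only $u_1$ is positive and $\Delta u_1=\frac12$. For $\alpha'<|\vartheta|<\alpha$, exactly two components are positive and $\Delta u_1=\frac13$. Thus $u$ solves (S).

Each active set $\{u_i=0\}$ is a sector with an opening of about $161^\circ$, while $\{u=0\}=\{0\}$. Every $\Gamma_i$ has a corner. Positive density of the individual active sets is therefore not enough in Theorem 6.1.

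## 7 Summary

For locally Lipschitz forcing and under strict complementarity, Caffarelli's alternative extends to interior junctions of the $H^1$-projection onto the Gibbs simplex, with any number of phases and in any dimension. If the common active set has positive upper density at a junction, the free boundaries through it are tangent $C^{1,\log}$ hypersurfaces, and this regularity is optimal. The same argument settles the regularity of regular intersections in the $N$-membrane problem with strictly ordered forces. Points of density zero are not classified here. Example 6.4 shows that they include configurations with no scalar counterpart.

## References

[1] L. Adam, M. Hintermüller, and T. M. Surowiec. A semismooth Newton method with analytical path-following for the $H^1$-projection onto the Gibbs simplex. WIAS Preprint 2340, Berlin, 2016.

[2] J. Andersson, H. Shahgholian, N. N. Uraltseva, and G. S. Weiss. Equilibrium points of a singular cooperative system with free boundary. *Advances in Mathematics*, 280:743–771, 2015.

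[3] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

[4] L. A. Caffarelli. The regularity of free boundaries in higher dimensions. *Acta Mathematica*, 139:155–184, 1977.

[5] L. A. Caffarelli. The obstacle problem revisited. *Journal of Fourier Analysis and Applications*, 4:383–402, 1998.

[6] M. Chipot and G. Vergara-Caffarelli. The $N$-membranes problem. *Applied Mathematics and Optimization*, 13:231–249, 1985.

[7] L. C. Evans and A. Friedman. Optimal stochastic switching and the Dirichlet problem for the Bellman equation. *Transactions of the American Mathematical Society*, 253:365–389, 1979.

[8] A. Figalli, S. Kim, and H. Shahgholian. Constraint maps with free boundaries: the obstacle case. *Archive for Rational Mechanics and Analysis*, 248, 2024.

[9] Y. Liu. The sharp $C^{1,1}$ target threshold for minimizing constraint maps. arXiv:2609.08952, 2026.

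[10] A. Petrosyan, H. Shahgholian, and N. Uraltseva. *Regularity of Free Boundaries in Obstacle-Type Problems*. American Mathematical Society, Providence, 2012.

[11] O. Savin and H. Yu. On the multiple membranes problem. *Journal of Functional Analysis*, 277:1581–1602, 2019.

[12] O. Savin and H. Yu. Free boundary regularity in the triple membrane problem. *Ars Inveniendi Analytica*, 2021.

[13] O. Savin and H. Yu. Free boundary regularity in the multiple membrane problem in the plane. *Journal für die reine und angewandte Mathematik*, 799:109–154, 2023.

[14] G. S. Weiss. A homogeneity improvement approach to the obstacle problem. *Inventiones Mathematicae*,138:23–50, 1999.
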